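\documentclass{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\pwidth}{\operatorname{pwidth}}
\newcommand{\curv}{C_{\Psi,\cM}}
\newcommand{\sconv}{\mu_{\Psi,\cM}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\title{A short proof of linear convergence for adaptive discretization
in optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

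\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the linear convergence theorem of Schmid,
Seufert, and Bortz for adaptive discretization algorithms in locally optimal
experimental design. The proof includes the estimate of the rate by the pyramidal
width, which the original argument imports from the Frank--Wolfe literature. Its one
tool is the first-order condition for a minimum over a convex hull. We recover all the
original constants and, in addition, remove the lower bound $1/2$ on the contraction
factor.
\end{abstract}

\section{Introduction}

This paper deals with the speed at which locally optimal experimental designs can be
computed. A design is a probability measure $\xi$ on a set $X$ of possible experiments.
Once the model has been linearized at a reference parameter, each experiment $x$
contributes a positive semidefinite information matrix $m(x)$, and one has to solve
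\begin{align} \label{eq:design}
\min_{\xi \in \Xi(X)} \Psi(M(\xi)),
\qquad \text{where} \qquad
M(\xi) := \int_X m(x) \,\mathrm{d}\xi(x)
\end{align}
and $\Psi$ is a convex design criterion. Adaptive discretization
algorithms~\cite{YBT13, SSB24} alternate between solving~\eqref{eq:design} on a finite
subset of $X$ and adding a point at which the optimality condition fails most.
\smallskip

The main result of Schmid, Seufert, and Bortz (Theorem~3.22 of~\cite{SSB24}) states that
these algorithms converge linearly if $\Psi$ is smooth and strongly convex and $m$ takes
finitely many values. It also bounds the rate in terms of the pyramidal width of $m(X)$.
At the level of information matrices, the algorithms are fully corrective Frank--Wolfe
methods, and the proof in~\cite{SSB24} follows Lacoste-Julien and Jaggi (Theorem~8
of~\cite{LJ15}). Like the later analyses of such methods, it has a geometric and an
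analytic part.
\smallskip

The geometric part is the so-called scaling inequality (Theorem~3 of~\cite{LJ15}; see
Lemma~2.26 of~\cite{BCC25} for a textbook account). It enters~\cite{SSB24} through
Lemma~3.21, which is stated there without proof. Pe\~na and Rodr\'iguez~\cite{PR19}
identify the pyramidal width with a distance between faces and their complements, and
they obtain the inequality from linear programming duality and complementary slackness.
Gutman and Pe\~na~\cite{GP18} and Wirth, Pe\~na, and Pokutta~\cite{WPP26} streamline the
convergence analysis by means of auxiliary distance functions, which then have to be
compared with the norm. Another route to inequalities of this type is to cancel common
mass in convex decompositions of two points and to examine the smallest face containing
one of the remainders; see the mass transfer lemmas of~\cite{GH16, Ga26}.
The analytic part is handled alike in~\cite{LJ15, PR19, GP18, WPP26, SSB24}. One
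minimizes a quadratic upper bound over the admissible step sizes and treats interior and
boundary minimizers separately. The boundary case produces the constant $1/2$ in the
rate.

\subsection{Contributions of this paper}

We prove the theorem of~\cite{SSB24} in full, without relying on any of the results just
mentioned, and we simplify both parts of the argument.
\smallskip

(i) We prove the scaling inequality by minimizing the difference of its two sides
(Lemma~\ref{lm:scaling}). At a negative minimum, the derivative of this difference would
expose a face that contradicts the definition of the width. No duality theorem, auxiliary
distance, cancellation of mass, or fact about smallest faces is needed. All we use is the
first-order condition (Lemma~\ref{lm:first-order}), which is needed for the iterates of
the algorithm in any case.
\smallskip

(ii) We do not optimize the step size. Instead, we test one step size that is always
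admissible and for which the guaranteed decrease is at least a fixed multiple of the
upper bound on the error. This removes the case distinction and the intermediate
estimate of the error by the squared gap. It also improves the contraction factor from
$1-\min\{1/2, \sconv/\curv\}$ to $1-\sconv/\curv$.
\smallskip

The constants and the scaling inequality itself are due to~\cite{LJ15, PR19}. The closest
predecessor of~(i) is Proposition~1 of~\cite{PR19}. The idea of separating the ends of an
extremal segment by an exposed face comes from there, and our derivative takes the place
of their dual solution. The idea behind~(ii), a trial step shortened by an inverse
condition number, is familiar from the analysis of proximal gradient
methods~\cite{Ne13, KNS16}, and a related step size is used in~\cite{GH16}.

\subsection{Conventions on notation}

The space $\R^{d\times d}$ carries the Frobenius scalar product
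$\langle \cdot,\cdot\rangle$ and norm $|\cdot|$, to which all distances and diameters
refer. A function on a subset of $\R^{d\times d}$ is called differentiable if it has a
differentiable extension to an open set. By $\Xi(Y)$ we mean the Borel probability
measures on $Y$, and by $\delta_x$ the unit mass at $x$. A face of a polytope is the set
of maximizers of a linear functional over that polytope, so faces are non-empty.

\section{Setting and preliminaries}

This section fixes the assumptions, the algorithm, and the constants of the theorem, and
then provides the two lemmas on which the proof rests.

\subsection{Setting}

The following two conditions are part of the hypotheses of Theorem~3.22 of~\cite{SSB24}.
Its remaining hypotheses are not needed.

\begin{cond} \label{cond:X}
The map $m$ from the compact metric space $X$ to the positive semidefinite $d\times d$
matrices is continuous, and its range $\cA := m(X)$ is finite and has at least two
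elements.
\end{cond}

Under this condition, $M(\xi) = \sum_{a\in\cA} \xi(m^{-1}(\{a\}))\, a$. Hence
$\cM := M(\Xi(X))$ is the polytope $\conv(\cA)$, and $M(\Xi(Y)) = \conv(m(Y))$ for every
non-empty finite $Y \subset X$.

\begin{cond} \label{cond:Psi}
The criterion $\Psi$ is finite, differentiable, $\mu$-strongly convex, and $L$-smooth on
$\cM$, where $\mu, L \in (0,\infty)$. The last two properties mean that the remainder
$B(M,N) := \Psi(N)-\Psi(M)-D\Psi(M)(N-M)$ satisfies
\begin{align} \label{eq:B}
\frac{\mu}{2} |N-M|^2 \le B(M,N) \le \frac{L}{2} |N-M|^2
\qquad (M,N \in \cM).
\end{align}
\end{cond}

The sensitivity function of $\Psi$ is the directional derivative
$\psi(M,x) := D\Psi(M)(m(x)-M)$.

\begin{algo} \label{algo}
Given a non-empty finite set $X^0 \subset X$ and a tolerance $\varepsilon \ge 0$, do the
following for $k = 0,1,2,\dots$
\begin{itemize}
\item[1.] Choose a minimizer $\xi^k$ of $\Psi\circ M$ over $\Xi(X^k)$.
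\item[2.] Choose a minimizer $x^k$ of $\psi(M(\xi^k),\cdot)$ over $X$. Stop if
$\psi(M(\xi^k),x^k) \ge -\varepsilon$. Otherwise, choose a finite set
$X^{k+1} \subset X$ that contains $\supp\xi^k \cup \{x^k\}$.
\end{itemize}
\end{algo}

The choices $X^{k+1} = X^k \cup \{x^k\}$ and $X^{k+1} = \supp\xi^k \cup \{x^k\}$ give the
two methods covered by the theorem of~\cite{SSB24}, namely Algorithms~3.5 and~3.10 of
that paper with exactly solved subproblems. We write $K$ for the set of iteration
indices that are reached.

\subsection{The constants in the convergence rate}

We use the same three constants as~\cite{SSB24}.\footnote{We correct two misprints in
the definitions given there, in accordance with~\cite{LJ15, PR19}. The set difference
in~\eqref{eq:pwidth} is printed in the reverse order, and the weights of an active set
are restricted to $(0,1)$, which would leave the vertices of $\cM$ without active sets.}
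The first is the pyramidal width
\begin{align} \label{eq:pwidth}
\omega := \pwidth(\cA)
:= \min\big\{ \dist\big(\cF, \conv(\cA\setminus\cF)\big) :
\cF \ne \cM \text{ is a face of } \cM \big\}.
\end{align}
It is positive. Indeed, there are only finitely many faces, and the compact sets $\cF$
and $\conv(\cA\setminus\cF)$ are disjoint, because a functional defining $\cF$ stays
strictly below its maximum on the latter set.
\smallskip

A set $\cS \subset \cA$ is called active for $M \in \cM$ if $M$ is a convex combination
of all elements of $\cS$ with positive weights. We put
\begin{align} \label{eq:gamma}
\gamma(M) := \min_{\cS \text{ active for } M} \; \max_{s\in\cS,\, a\in\cA} D\Psi(M)(s-a),
\end{align}
which is the number denoted by $D\Psi(M)(n_M-m_M)$ in~\cite{SSB24}. We call
$(M,N) \in \cM\times\cM$ a descent pair if $D\Psi(M)(M-N) > 0$. For every active set,
$M-N$ is a convex combination of the differences $s-a$ in~\eqref{eq:gamma}. So
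$D\Psi(M)(M-N) \le \gamma(M)$, and every descent pair satisfies
\begin{align} \label{eq:alpha}
\alpha(M,N) := \frac{D\Psi(M)(M-N)}{\gamma(M)} \in (0,1].
\end{align}
The strong convexity constant and the curvature constant are then
\begin{align} \label{eq:constants}
\sconv := \inf_{(M,N) \text{ descent pair}} \frac{2B(M,N)}{\alpha(M,N)^2},
\qquad
\curv := \sup_{\substack{M,N\in\cM \\ t\in(0,1]}} \frac{2B(M,M+t(N-M))}{t^2}.
\end{align}

\subsection{Some technical preliminaries}

We start with the standard first-order condition, which in design theory is the
elementary half of the equivalence theorem~\cite{KW60}. It does not require convexity of
the function.

\begin{lm} \label{lm:first-order}
Suppose that $\cS \subset \R^{d\times d}$ is finite and that the convex combination
$U = \sum_{s\in\cS} \lambda_s s$ minimizes a function $f$ over $\conv(\cS)$. Suppose
further that $f$ is differentiable at $U$. Then
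\begin{itemize}
\item[(i)] $Df(U)(N-U) \ge 0$ for every $N \in \conv(\cS)$,
\item[(ii)] $Df(U)(s-U) = 0$ for every $s \in \cS$ with $\lambda_s > 0$.
\end{itemize}
\end{lm}

\begin{proof}
The function $[0,1] \ni t \mapsto f(U+t(N-U))$ is minimal at $t=0$, which gives~(i). The
numbers $\lambda_s Df(U)(s-U)$ are thus non-negative, and their sum is $Df(U)(U-U) = 0$.
This gives~(ii).
\end{proof}

Applying this lemma once in each of two variables, we obtain the scaling inequality.

\begin{lm} \label{lm:scaling}
Suppose that Condition~\ref{cond:X} holds, that $\ell$ is a linear functional on
$\R^{d\times d}$, and that $\emptyset \ne \cS \subset \cA$. Then, with
$c := \max_{s\in\cS,\, a\in\cA} \ell(s-a) \ge 0$,
\begin{align} \label{eq:scaling}
\omega\, \ell(M-N) \le c\, |M-N|
\qquad (M \in \conv(\cS) \text{ and } N \in \cM).
\end{align}
\end{lm}

\begin{proof}
Put $\varphi(E) := c|E| - \omega\,\ell(E)$ and let $(U,V)$ minimize $\varphi(M-N)$ over
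the compact set $\conv(\cS)\times\cM$. Assume that $\varphi(U-V) < 0$. Then $U \ne V$, so
$\varphi$ is differentiable at $U-V$. Its derivative there is the linear functional
\begin{align*}
p(E) := c\, \frac{\langle U-V, E\rangle}{|U-V|} - \omega\,\ell(E),
\qquad \text{and} \qquad
p(U)-p(V) = \varphi(U-V) < 0.
\end{align*}
By Lemma~\ref{lm:first-order}(i) for $N \mapsto \varphi(U-N)$, the point $V$ lies in the
face $\cF$ on which $p$ attains its maximum over $\cM$. By
Lemma~\ref{lm:first-order}(ii) for $M \mapsto \varphi(M-V)$, the point $U$ is a convex
combination of points $s \in \cS$ with $p(s) = p(U) < p(V)$. These points lie outside
$\cF$. Hence $\cF \ne \cM$ and $U \in \conv(\cA\setminus\cF)$, so that
$|U-V| \ge \omega$ by~\eqref{eq:pwidth}. Since also $\ell(U-V) \le c$, we arrive at
$\varphi(U-V) \ge c\,\omega - \omega\, c = 0$, contrary to our assumption.
\end{proof}

\section{The linear convergence rate result}

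In this section, we prove the convergence theorem. Its last assertion is the conclusion
of Theorem~3.22 of~\cite{SSB24}.

\begin{thm} \label{thm:main}
Suppose that Conditions~\ref{cond:X} and~\ref{cond:Psi} hold and that $(\xi^k)_{k\in K}$
are the iterates of Algorithm~\ref{algo}. Write $\Psi^*$ for the optimal value
of~\eqref{eq:design}. Then
\begin{align} \label{eq:ratio}
\frac{\sconv}{\curv}
\ge \frac{\mu}{L} \bigg( \frac{\pwidth(\cA)}{\diam(\cM)} \bigg)^2 > 0,
\end{align}
and for every $\rho \in (0,1]$ with $\rho \le \sconv/\curv$,
\begin{align} \label{eq:rate}
\Psi(M(\xi^k)) - \Psi^* \le (1-\rho)^k \big( \Psi(M(\xi^0)) - \Psi^* \big)
\qquad (k \in K).
\end{align}
In particular, \eqref{eq:rate} holds with $r := 1-\min\{1/2, \sconv/\curv\}$ in place of
$1-\rho$, and
\begin{align} \label{eq:r}
1/2 \le r \le 1 - \min\big\{ 1/2,\, (\mu/L) (\pwidth(\cA)/\diam(\cM))^2 \big\} < 1.
\end{align}
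\end{thm}

\begin{proof}
As a first step, we prove~\eqref{eq:ratio}. Let $(M,N)$ be a descent pair. Apply
Lemma~\ref{lm:scaling} to $\ell := D\Psi(M)$ and to an active set attaining the minimum
in~\eqref{eq:gamma}. This gives $\omega\,\alpha(M,N) \le |M-N|$. Inserting~\eqref{eq:B}
into~\eqref{eq:constants}, we therefore get
\begin{align*}
\sconv \ge \mu\,\omega^2
\qquad \text{and} \qquad
0 < \mu \diam(\cM)^2 \le \curv \le L \diam(\cM)^2,
\end{align*}
and~\eqref{eq:ratio} follows.
\smallskip

As a second step, we prove~\eqref{eq:rate}. Let $M^*$ minimize $\Psi$ over the compact set
$\cM$, and write $M_k := M(\xi^k)$ and $h_k := \Psi(M_k)-\Psi^*$. Fix $k$ with
$k+1 \in K$ and put
\begin{align*}
\ell := D\Psi(M_k),
\qquad
g := \ell(M_k - m(x^k)) = \max_{a\in\cA} \ell(M_k-a).
\end{align*}
The matrix $M_k$ minimizes $\Psi$ over $\conv(m(X^k))$. By
Lemma~\ref{lm:first-order}(ii), $\ell$ has the constant value $\ell(M_k)$ on the active
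set $m(\supp\xi^k)$, and so $\gamma(M_k) \le g$. Moreover, $g > 0$ because the algorithm
does not stop at $k$, and so $h_k > 0$ by Lemma~\ref{lm:first-order}(i). Thus
$\ell(M_k-M^*) = h_k + B(M_k,M^*) > 0$, that is, $(M_k,M^*)$ is a descent pair. With
$\alpha := \alpha(M_k,M^*) \in (0,1]$, the definition of $\sconv$ now yields
\begin{align} \label{eq:error}
h_k = \alpha\,\gamma(M_k) - B(M_k,M^*) \le \alpha g - \frac{\alpha^2}{2} \sconv.
\end{align}
On the other hand, $\xi^{k+1}$ is at least as good as the design
$(1-t)\xi^k + t\delta_{x^k} \in \Xi(X^{k+1})$, so the definition of $\curv$ yields
\begin{align} \label{eq:decrease}
h_k - h_{k+1} \ge t g - \frac{t^2}{2} \curv
\qquad (t \in (0,1]).
\end{align}
We take $t := \rho\alpha$. Since $\rho\,\curv \le \sconv$, it follows
from~\eqref{eq:decrease} and~\eqref{eq:error} that
\begin{align*}
h_k - h_{k+1} \ge \rho \Big( \alpha g - \frac{\alpha^2}{2} \sconv \Big) \ge \rho\, h_k.
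\end{align*}
Induction gives~\eqref{eq:rate}. The last assertion is the case
$\rho = \min\{1/2, \sconv/\curv\}$ combined with~\eqref{eq:ratio}.
\end{proof}

Although the proof does not need it, one always has $\sconv \le \curv$, so that
$\rho = \sconv/\curv$ is admissible. To see this, let $a$ maximize $\Psi$ over $\cA$ and
let $b$ minimize $D\Psi(a)$ over $\cA$. For any $a' \in \cA\setminus\{a\}$,
\begin{align*}
D\Psi(a)(a-b) \ge D\Psi(a)(a-a') = \Psi(a)-\Psi(a')+B(a,a') > 0,
\end{align*}
so $(a,b)$ is a descent pair. As $\{a\}$ is active for $a$, we have
$\gamma(a) \le D\Psi(a)(a-b)$ and hence $\alpha(a,b) = 1$. Therefore
$\sconv \le 2B(a,b) \le \curv$.
\smallskip

We close by evaluating the bound for the two-stage D- and A-criteria considered
in~\cite{SSB24}.

\begin{ex}
Suppose that Condition~\ref{cond:X} holds. Let $R(M) := \beta M^0 + (1-\beta)M$, where
$\beta \in (0,1)$ and $M^0$ is positive definite, and consider
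\begin{align*}
\Psi(M) := -\log\det R(M) \quad (q=0)
\qquad \text{or} \qquad
\Psi(M) := \operatorname{tr}\big(R(M)^{-1}\big) \quad (q=1).
\end{align*}
Choose $0 < c_1 \le c_2$ such that the eigenvalues $\lambda_i$ of $R(M)$ lie in
$[c_1,c_2]$ for all $M \in \cM$. In an orthonormal eigenbasis of $R(M)$, the second
derivative of $\Psi$ in a symmetric direction $E$ equals
\begin{align*}
(q+1)(1-\beta)^2 \sum_{i,j=1}^d \frac{E_{ij}^2}{\lambda_i^{q+1}\lambda_j}.
\end{align*}
So Condition~\ref{cond:Psi} holds with $\mu/L = (c_1/c_2)^{q+2}$, and~\eqref{eq:rate}
holds with $\rho = (c_1/c_2)^{q+2}\, \omega^2/\diam(\cM)^2$.
\end{ex}

\end{document}
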